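# Slew: Depthwise Error Correction for Pipeline Parallel Training of Depth-Scaled Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A worker in a training pipeline has no peer whose output can be compared with its own. Existing defenses therefore repeat its work or test it against statistics of other inputs. We show that deep residual networks offer a third reference: the update that the preceding stage made to the *same* input. Our method, Slew, is a trusted relay that clips the difference between consecutive updates. It needs no replicas, recomputation, warm-up or bans.

Consider a network with smooth bounded units, inverse-depth residual scaling and i.i.d. initialization, cut into $p$ stages of $M$ units. The end stages are honest, and every other stage is malicious independently with probability $\gamma$, bounded away from $1/2$ from below. For fixed embedding dimension and training horizon, no attack changes the trained model by more than $\widetilde O(\gamma(1/p+1/\sqrt M))$ on any input in a bounded set. This holds with high probability over the initialization and in expectation over the placement of attackers. For a single pipeline with private weights, the rate is optimal up to logarithms and the threshold $1/2$ is sharp. If the relay may halt, every $\gamma<1$ is tolerable. For single-matrix blocks with tied initialization, weight decay and projection, we also prove convergence over unbounded horizons, with an error from attacks of order $1/p$.

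## 1 Introduction

Decentralized training spreads a large model over machines that its owner does not control [1]. With pipeline parallelism (PP), each machine holds one stage and passes activations and activation gradients to its neighbors. One false message affects everything computed after it. When a constant fraction of the workers in a deep pipeline is malicious, almost every example meets several of them.

Data parallelism (DP) handles such workers by robustly aggregating many estimates of one gradient [2, 3]. This route has been considered closed for PP. Lu et al. [4] point out that a pipeline lacks comparable values, and they duplicate each stage. Sentinel [5] avoids duplication by comparing each message with a moving average over earlier batches at the same stage. Its analysis assumes an honest majority within every stage and yields a neighborhood of a stationary point, with radius governed by the detection threshold.

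A comparison with other batches has a basic limit. The test must accept the genuine activations of most inputs, so a worker can return the activation of a different input. It remains to be shown that a passive check can make *every* attack harmless, including backdoors, which [5] leaves open.

We prove this for a standard family of residual networks by comparing along depth. In a network with inverse-depth scaling, adjacent large stages apply nearly the same update to a given input. Their hidden units play the role that samples play in DP, so a single pipeline does contain comparable values.

The difficulty is feedback. An accepted error changes the inputs of later stages and eventually their weights. Honest reports may then be wrong by much more than the clipping threshold. We show that clipping acts as a running median, which follows the honest majority however large this inherited error is.

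Our contributions are the following.

- **Model integrity.** For smooth residual networks, randomly placed attackers and a bounded horizon, we bound the effect of every attack on the output at every test input. The bound is $O(\gamma r)$, where $r$ measures how much consecutive updates differ in the attack-free run (Theorem 1).
- **A vanishing error.** For i.i.d. initialization, $r=\widetilde O(1/p+1/\sqrt M)$. Here $M$ counts units per stage, so individual layers may be narrow. For tied initialization, $r=O(1/p)$ (Theorem 2).
- **Unbounded horizons.** For single-matrix blocks with tied initialization, weight decay and projection, attacks add at most $O(1/p)$ to the stationarity error, however long training lasts (Theorem 3).
- **Optimality.** With one pipeline and private weights, no protocol improves on the order $\gamma r$ or corrects errors at $\gamma\ge1/2$ (Theorem 4).

## 2 Problem Statement

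We cut a residual network into $p\ge4$ stages. Stage $s$ holds weights $\theta_s$ in a Euclidean space. For an example with input $x\in\mathbb R^D$ and loss $\ell$, a *pass* consists of a forward and a backward *sweep*:

$$
\begin{aligned}
h_0&=x,& h_s&=h_{s-1}+\tfrac1pV(h_{s-1};\theta_s),\\
g_p&=\nabla\ell(h_p),& g_{s-1}&=g_s+\tfrac1p\,\partial_hV(h_{s-1};\theta_s)^\top g_s .
\end{aligned}\tag{1}
$$

In either sweep, the *velocity* of a stage is $p$ times its output minus $p$ times its input. Training makes $K$ steps on batches of $n$ examples:

$$
\theta_s\leftarrow\theta_s-\eta\operatorname{avg}\big[\partial_\theta V(h_{s-1};\theta_s)^\top g_s\big].\tag{2}
$$

This is SGD with learning rate $p\eta$. We call the bracketed vector the *stage gradient*. Except in Theorem 3, the batches are arbitrary and fixed, and $\eta K\le T$.

**Assumption 1.** The maps $V$, $\partial_hV$, $\partial_\theta V$ and all $\nabla\ell$ are bounded by $L\ge1$ and are $L$-Lipschitz. Jacobians carry the operator norm, and pairs $(h,\theta)$ carry the sum of the two norms.

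Every twice continuously differentiable block satisfies this once its input and weights pass through a smooth normalization such as $z\mapsto Rz/\sqrt{R^2+\|z\|^2}$.

Fix a bounded set $\mathcal X$ of test inputs. The *honest run* follows (1) and (2) exactly, and $F(x)$ is the output $h_p$ of its final network. Its **roughness** is the supremum of the distance between velocities of consecutive stages, over all training sweeps and all final forward sweeps on $\mathcal X$.

### 2.1 Threat Model

> **Definition 1 (Byzantine stages).** All messages pass through a trusted relay. Stages $1$ and $p$, the data and the loss are honest. In each sweep, every other stage is malicious independently with probability at most $\gamma$. This *placement* is independent of the data and initialization. Placements in different sweeps may depend on each other arbitrarily, and all test sweeps share one placement. Malicious workers collude, know everything, and send arbitrary messages during training and testing.
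>
> To every stage we attach the weights $\tilde\theta_s$ obtained by applying (2) to the signals delivered by the relay, starting from the honest initialization. An honest worker answers using these weights.

The main case is a **single pipeline** whose placement never changes. The weights attached to a malicious stage are then only bookkeeping, and its owner may store anything. The definition also covers a **replicated mesh** with independent random routing. There it assumes that weight gradients are synchronized correctly among replicas, as the analysis in [5] does.

**Attack Variants.** The definition includes every attack studied in [5]. It also includes substituting another input's activation, reacting only to a secret trigger, and steering the weights of honest stages through the backward sweep.

## 3 Momentum-based Correction along Depth

### 3.1 Proposed Method

**The Previous Stage as Reference Point.** Number the stages $j=1,\dots,p$ in the order in which a sweep visits them. Let $y_j$ be the velocity reported by the $j$-th stage. For each example, the relay sets $m_1=y_1$ and

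$$
m_j=m_{j-1}+\operatorname{clip}_\tau(y_j-m_{j-1}),\qquad
\operatorname{clip}_\tau(z)=z\min\{1,\tau/\|z\|\}.\tag{3}
$$

It forwards the stage's input plus $m_j/p$. This is centered clipping [3], run along depth. It costs $O(D)$ operations per message and uses neither weights nor worker identities. The relay stays in place at test time, and $\tilde F(x)$ denotes the resulting output.

**A Halting Variant.** This variant stops whenever $\|y_j-y_{j-1}\|>\tau$. Otherwise it forwards messages unchanged.

**Choice of Threshold.** If $\tau$ is at least the roughness and nobody attacks, both variants reproduce the honest run exactly. The guarantees below need $\tau$ to be only a constant factor larger.

### 3.2 Theoretical Analysis

Unless stated otherwise, $\gamma\le\gamma_0<1/2$ and $\varepsilon=1-2\gamma_0$. The letter $C$ denotes constants depending only on $L$, $T$ and $\gamma_0$. Proofs are in Appendix B.

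> **Theorem 1 (Model Integrity).** Let Assumption 1 hold, and let the honest run have roughness at most $r$.
>
> **(a)** If $\tau\ge8r/\varepsilon$, there is a random variable $Z$, determined by the placement, such that under every attack
> $$
> \max_{t\le K,\ s\le p}\|\tilde\theta_s^t-\theta_s^t\|+\sup_{x\in\mathcal X}\|\tilde F(x)-F(x)\|\le Z,
> \qquad \mathbb EZ\le C\gamma\tau .
> $$
> **(b)** For any $\gamma<1$ and $\tau\ge r$, the halting variant satisfies the same inequality whenever training finishes, with the supremum restricted to inputs on which it does not halt. In this case $\mathbb EZ\le C\gamma\tau/(1-\gamma)$, and $C$ depends only on $L$ and $T$.

In particular, no trigger in $\mathcal X$ can change a prediction that is stable under output perturbations of size $Z$.

We next bound the roughness. A **standard stage** has $M$ units with weights $z_1,\dots,z_M$, arranged in any number of consecutive layers. A layer with unit set $I$ computes

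$$
h\mapsto h+\frac1{pM}\sum_{k\in I}\phi(h;z_k).
$$

A unit $\phi$ may be a neuron, an attention head or a whole block. We use the norm $\|\theta\|^2=\frac1M\sum_k\|z_k\|^2$ and take gradients in its inner product. For layers of equal width, this is the parametrization and learning rate studied by Chizat [6].

> **Theorem 2 (Vanishing Error for Standard Networks).** Use standard stages, with $\phi$ and the losses satisfying Assumption 1. Initialize unit $k$ of stage $s$ at $a_s+\xi_{s,k}$, where the $\xi_{s,k}$ are i.i.d. and the fixed vectors $a_s$ satisfy $\|a_s-a_{s-1}\|\le L/p$. Let $N$ be $Kn$ plus the size of an $M^{-1/2}$-net of $\mathcal X$. With probability at least $1-\delta$ over the initialization, the roughness is at most
> $$
> r=C\left(\frac1p+\sqrt{\frac{\log(pN/\delta)}M}\right).
> $$
> If $\xi=0$, one may take $r=C/p$ for every $M$. With $\tau=8r/\varepsilon$, Theorem 1(a) then gives $\mathbb EZ\le C\gamma r$.

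For a ball of radius $R$, the net adds at most $D\log(1+2R\sqrt M)+1$ to $\log N$. As an example, take a network of width one and depth $p^3$ with i.i.d. initialization, cut into $p$ stages. Its error is $\widetilde O(\gamma/p)$.

The constants above grow with $T$. For one architecture we can remove the horizon altogether. Let $V(h;W)=W\psi(h)$, where $\psi$ and $\partial\psi$ are bounded by $L$ and $L$-Lipschitz. Let the losses satisfy Assumption 1 and be integrable, and put

$$
\mathcal L(W)=\mathbb E\,\ell(h_p)+\frac\lambda2\|W\|^2,\qquad
\|W\|^2=\frac1p\sum_s\|W_s\|_F^2,\qquad 0<\lambda\le1 .
$$

Let $\Pi$ project each $W_s$ onto the Frobenius ball of radius $L$. We measure stationarity by the usual gradient mapping $P(W)=\big(W-\Pi(W-\eta\nabla\mathcal L(W))\big)/\eta$.

> **Theorem 3 (Convergence over Unbounded Horizons).** In this setting, start all stages at one matrix in the ball. Add $\lambda W_s$ to the gradient in (2) and apply $\Pi$ after each step. Draw each batch i.i.d., independently of the past, so that attackers cannot foresee it. Let the relay project reported velocities onto the ball of radius $A=L^3e^{L^2}$ before applying (3).
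>
> There are $C_0$ and $C$, depending only on $L$ and $\gamma_0$, such that for $\tau=C_0/(\lambda p)$, $\eta\le1/C_0$, every $K$ and every attack,
> $$
> \frac1K\sum_{t<K}\mathbb E\|P(W^t)\|^2\le
> \frac{8(\mathcal L(W^0)-\mathcal L^*)}{\eta K}+\frac Cn+\frac C{(\lambda p)^2}.
> $$
> Here $W^t$ denotes the attached weights and $\mathcal L^*$ is the constrained minimum. At every step, the protected pipeline evaluates the network $W^t$ with expected worst-input error at most $C\gamma\tau$.

For the lower bounds, we allow any randomized protocol that learns about the initial weights and their distribution only from the workers. It may query workers repeatedly, ask for their weights and compute without limit. It outputs an estimate $\hat F$ of $F(0)$.

> **Theorem 4 (Lower Bounds).** Consider a single pipeline whose interior stages are malicious independently with probability exactly $\gamma$. For every such protocol, the following instances and attacks exist with $D=L=1$.
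>
> **(a)** Let $0<\gamma\le1/2$. For each $r\in(0,1]$, some network of roughness at most $r$ has $\mathbb E|\hat F-F(0)|\ge\gamma r/32$. For each $M$, some instance of Theorem 2 has
> $$
> \mathbb E|\hat F-F(0)|\ge\frac\gamma{64}\Big(\frac1p+\frac1{\sqrt M}\Big).
> $$
> **(b)** If $\gamma\ge1/2$, some instance of Theorem 2 with $\xi=0$ has $\mathbb E|\hat F-F(0)|\ge1/32$.

Thus Theorem 1(a) with $\tau=8r/\varepsilon$ is optimal up to its constant, and Theorem 2 is optimal up to its constant and logarithmic factor. For the second comparison, project $\tilde F(x)$ onto the ball of radius $L$ around $x$, which contains $F(x)$. Taking $\delta=\gamma/p$ then gives an upper bound in expectation over the initialization as well.

## 4 Related Work

**Secure Decentralized Training.** Sentinel [5] is the closest work, and we adopt its trusted relays, honest end stages and random assignment of workers. Lu et al. [4] duplicate stages, and Gorbunov et al. [7] recompute sampled gradients in DP. CheckFree [8] already exploits similarity along depth, rebuilding a crashed stage from its neighbors' weights. It knows which stage failed and trusts the others. Our faults are hidden and persistent.

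**Byzantine Robustness.** The clipping rule comes from Karimireddy et al. [3]. The term $\gamma/\sqrt M$ has the form of the optimal DP error with $M$ samples per worker [2], and our lower bound uses the mixture argument of Chen et al. [9]. El Mhamdi and Guerraoui [10] bound the effect of faulty neurons with bounded outputs on a network's forward computation.

**Deep Residual Networks.** Veit et al. [11] observed that residual networks tolerate deleted layers. Marion et al. [12] proved that training preserves smoothness in depth from a smooth initialization, and Chizat [6] treated i.i.d. initialization through propagation of chaos. The roughness estimate in Theorem 2 adapts these two arguments. Our contribution is to turn that regularity into error correction against malicious stages throughout training.

## 5 Conclusion

Under inverse-depth scaling, the stages of a residual network can check one another. One clipped momentum vector lets a single pipeline train nearly the honest model when almost half of its randomly placed stages are malicious.

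**Limitations.** The results are theoretical, and we report no experiments. The constant in Theorem 1(a) is bounded only by $\exp((1+T)e^{O(L/\varepsilon)})$. We do not claim that current language models have small roughness. Nonsmooth blocks and inverse-square-root depth scaling are not covered. Neither is an adversary that chooses its stages after assignment, since it could capture a long consecutive block.

## Appendix A: Frequently Asked Questions

**Q1: Is this duplication in disguise?** No computation is repeated, but the method does spend redundancy that the network already has. For constant $\gamma$, the error $\gamma/\sqrt M$ exceeds the honest network's sampling error $1/\sqrt{pM}$ [6]. Theorem 4 shows that this gap is unavoidable with private weights.

**Q2: Must honest workers be bitwise reproducible?** No. Suppose their velocities and stage gradients have errors of at most $\nu$. Lemma B.1 then applies with $u_j+\nu$ in place of $u_j$, and Lemma B.3 gives Theorem 1(a) with $Z+C\nu$.

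## Appendix B: Theoretical Guarantees and Proofs

### B.1 Tracking the Honest Majority

For one sweep, define the *backlog* by $q_1=0$ and

$$
q_j=\max\{0,\ q_{j-1}+X_j\},\qquad
X_j=\frac{3\varepsilon}8+\begin{cases}+1&j\text{ malicious},\\-1&j\text{ honest}.\end{cases}
$$

The backlog depends only on the placement.

> **Lemma B.1 (Tracking).** Let $v_1,\dots,v_p$ satisfy $\|v_j-v_{j-1}\|\le\varepsilon\tau/8$. Let $0\le u_1\le\dots\le u_p$ satisfy $\|y_j-v_j\|\le u_j$ at every honest position. With $\kappa=8/\varepsilon$, rule (3) gives
> $$\|m_j-v_j\|\le\kappa u_j+\tau q_j\quad\text{for all }j.$$

The lemma places no upper bound on $u_j/\tau$, which is what allows it to handle inherited errors.

*Proof.* The first position is honest, so the claim holds for $j=1$. For $j>1$, induction gives

$$
e:=\|m_{j-1}-v_j\|\le\kappa u_j+\tau(q_{j-1}+\varepsilon/8).
$$

If $j$ is malicious, then $\|m_j-v_j\|\le e+\tau\le\kappa u_j+\tau q_j$.

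If $j$ is honest, write $m_j=(1-\alpha)m_{j-1}+\alpha y_j$ with $\alpha=\min\{1,\tau/\|y_j-m_{j-1}\|\}$. Convexity gives

$$
\|m_j-v_j\|\le(1-\alpha)e+\alpha u_j.
$$

This is at most $\kappa u_j$ when $\alpha=1$ or $e\le\kappa u_j$. In the remaining case, $\alpha\ge\tau/(e+u_j)$ and $e>\kappa u_j$. Therefore

$$
\|m_j-v_j\|\le e-\tau\frac{e-u_j}{e+u_j}
\le e-\tau\frac{\kappa-1}{\kappa+1}
\le e-\tau\Big(1-\frac\varepsilon4\Big)\le\kappa u_j+\tau q_j.\qquad\blacksquare
$$

> **Lemma B.2 (Backlog).** For every $j$, $\mathbb Eq_j\le4\gamma/\varepsilon$ and $\mathbb Eq_j^2\le2/\varepsilon^2$.

*Proof.* The backlog is increasing in each $X_i$, so we may assume that every position after the first is malicious with probability exactly $\gamma$. The $X_i$ are then i.i.d., with mean at most $-5\varepsilon/8$ and variance at most $4\gamma$.

Unrolling the recursion shows that $q_j$ is stochastically dominated by the supremum $S$ of a random walk with these steps, started at zero. Kingman's inequality [13] states that $\mathbb ES\le\operatorname{Var}X/(2|\mathbb EX|)$ for i.i.d. steps of negative mean. This gives the first bound.

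Hoeffding's lemma gives $\mathbb Ee^{\varepsilon X}\le e^{-5\varepsilon^2/8+\varepsilon^2/2}\le1$. By the maximal inequality for nonnegative supermartingales, $\Pr(S>a)\le e^{-\varepsilon a}$. Integrating gives the second bound. ∎

### B.2 Propagation through Training

A *perturbed pass* at weights $\tilde\theta$ starts at $\tilde h_0=x$, moves with arbitrary velocities, sets $\tilde g_p=\nabla\ell(\tilde h_p)$, and returns with arbitrary velocities. We compare it with the exact pass on the same example at weights $\theta$. At position $j$ of a sweep:

- $m_j$ is the velocity that the perturbed pass uses;
- $w_j$ is the velocity prescribed by (1) for the perturbed signals and the weights $\tilde\theta$;
- $v_j$ is the velocity of the exact pass.

The sweep has *gain* $\kappa$ and *slack* $\frac1p\sum_jb_j$ if $b_j\ge0$ and

$$
\|m_j-v_j\|\le\kappa\max_{i\le j}\|w_i-v_i\|+b_j\quad\text{for all }j.\tag{4}
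$$

The slack of a pass is the sum of the slacks of its sweeps.

> **Lemma B.3 (Stability).** Let Assumption 1 hold and fix the gain $\kappa$.
>
> **(a)** Let a pass have slack $\beta$, and put $\Delta=\max_s\|\tilde\theta_s-\theta_s\|$. Its signals and stage gradients are within $C(\Delta+\beta)$ of the exact ones, and $\|w_j-v_j\|\le C(\Delta+\beta)$. The forward conclusions also hold for a forward sweep alone. Here $C$ depends only on $L$ and $\kappa$.
>
> **(b)** Let a run start at the honest initialization and use perturbed passes of average slack $\beta_t$ at step $t$. Suppose it applies (2) to these signals, with an additional error of at most $\nu$ in each stage gradient. Its weights then stay within $C\eta\sum_{t<K}(\beta_t+\nu)$ of the honest weights. Here $C$ also depends on $T$.

*Proof.* (a) Put $E_j=\max_{i\le j}\|\tilde h_i-h_i\|$. In the forward sweep, $\|w_j-v_j\|\le L(E_{j-1}+\Delta)$. By (4),

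$$
E_j\le\Big(1+\frac{\kappa L}p\Big)E_{j-1}+\frac{\kappa L\Delta+b_j}p.
$$

Hence $E_p\le e^{\kappa L}(\kappa L\Delta+\beta)$.

Exact backward signals have norm at most $G=Le^L$. Let $J$ be either Jacobian of $V$ in the exact pass, and let $\tilde J$ be its perturbed counterpart. Then

$$
\|\tilde J^\top\tilde g_s-J^\top g_s\|
\le\|\tilde J\|\|\tilde g_s-g_s\|+\|\tilde J-J\|\|g_s\|
\le L\|\tilde g_s-g_s\|+LG(E_p+\Delta).\tag{5}
$$

With $J=\partial_hV$, the backward errors obey the same recursion as the forward errors, with $G(E_p+\Delta)$ in place of $\Delta$ and initial value at most $LE_p$. They are therefore at most $C(\Delta+\beta)$. Inequality (5) now bounds the backward differences $w_j-v_j$ and, with $J=\partial_\theta V$, the errors in the stage gradients.

(b) Part (a) gives $\Delta_{t+1}\le(1+C\eta)\Delta_t+C\eta(\beta_t+\nu)$. Iterate from $\Delta_0=0$ and use $\eta K\le T$. ∎

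### B.3 Proof of Theorem 1

(a) Compare each protected sweep with the corresponding honest sweep. Honest workers report $y_j=w_j$, so Lemma B.1 applies with $u_j=\max_{i\le j}\|w_i-v_i\|$. Under every attack, (4) therefore holds with gain $8/\varepsilon$ and $b_j=\tau q_j$.

By Lemma B.3, the weight and output errors together are at most

$$
Z=C\Big(\beta_{\rm test}+\eta\sum_{t<K}\beta_t\Big).
$$

These slacks depend only on the placement. In particular, $\beta_{\rm test}$ is the same for every $x$. By Lemma B.2, each sweep has expected slack at most $4\gamma\tau/\varepsilon$, so $\mathbb EZ\le C\gamma\tau$.

(b) Let $i$ be the last honest position with $i\le j$. If the relay has not halted, then

$$
\|m_j-v_j\|\le\|y_j-y_i\|+\|w_i-v_i\|+\|v_i-v_j\|
\le\|w_i-v_i\|+2\tau(j-i).
$$

This is (4) with gain $1$. Since $\mathbb E(j-i)\le\sum_{k\ge1}\gamma^k=\gamma/(1-\gamma)$, the same argument finishes the proof. ∎

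### B.4 Proof of Theorem 2

**Flattening a stage.** Feed a standard stage the input $h$ and the backward signal $g$. Let $h^{(k)}$ be the input of the layer containing unit $k$, and let $g^{(k)}$ be the backward signal at that layer's output. The chain rule gives

$$
\begin{aligned}
V&=\frac1M\sum_k\phi(h^{(k)};z_k),\\
\partial_hV^\top g&=\frac1M\sum_k\partial_h\phi(h^{(k)};z_k)^\top g^{(k)},\\
\partial_\theta V^\top g&=\big(\partial_z\phi(h^{(k)};z_k)^\top g^{(k)}\big)_{k\le M}.
\end{aligned}\tag{6}
$$

A layer amplifies either signal's error by at most $1+L|I|/(pM)$, and these factors multiply to at most $e^L$. Consequently,

$$
\|h^{(k)}-h\|\le L/p,\qquad \|g^{(k)}-g\|\le Le^L\|g\|/p.
$$

Summing the changes introduced by each layer also shows that $h^{(k)}$ and $g^{(k)}$ are $C$-Lipschitz in $(h,\theta)$ when $\|g\|\le1$. This uses $\frac1M\sum_k\|z_k-z_k'\|\le\|\theta-\theta'\|$.

It follows from (6) that $V$ satisfies Assumption 1 with a constant depending only on $L$. Replacing every $(h^{(k)},g^{(k)})$ by $(h,g)$ changes the three expressions by at most $C(1+\|g\|)/p$. We call the resulting expressions *flat*.

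**A deterministic comparison run.** Following [6], define functions $z_s^t(\xi)$ and deterministic signals $\bar h,\bar g$. Start with $z_s^0(\xi)=a_s+\xi$. At step $t$, run each pass with velocities

$$
\mathbb E_\xi\,\phi(\bar h_{s-1};z_s^t(\xi))
\quad\text{and}\quad
\mathbb E_\xi\,\partial_h\phi(\bar h_{s-1};z_s^t(\xi))^\top\bar g_s.\tag{7}
$$

Then update

$$
z_s^{t+1}(\xi)=z_s^t(\xi)-\eta\operatorname{avg}\big[\partial_z\phi(\bar h_{s-1};z_s^t(\xi))^\top\bar g_s\big].
$$

We have $\|\bar g_s\|\le G=Le^L$, and consecutive signals differ by at most $LG/p$. Hence $d_t=\sup_{s,\xi}\|z_s^t(\xi)-z_{s-1}^t(\xi)\|$ satisfies

$$
d_0\le L/p,\qquad d_{t+1}\le(1+\eta LG)d_t+C\eta/p.
$$

Thus $d_t\le C/p$ for $t\le K$. Consecutive velocities in (7) therefore differ by at most $C/p$, on every input.

**Concentration.** Give stage $s$ the weights $\bar\theta_s^t=(z_s^t(\xi_{s,k}))_{k\le M}$. At the signals $\bar h,\bar g$, each flat velocity is an average of $M$ i.i.d. vectors with norm at most $LG$ and mean (7).

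By Pinelis [14, Theorem 3.5], an average of $M$ independent centered Euclidean vectors of norm at most $a$ has norm above $u$ with probability at most $2e^{-Mu^2/(2a^2)}$. Apply this with $a=2LG$ to the at most $2pN$ velocities arising from training examples and net points. With probability at least $1-\delta$, all deviations are at most

$$
\omega=C\sqrt{\log(pN/\delta)/M}.
$$

Each $\bar h_s$ is $e^L$-Lipschitz in $x$. Passing from the net to all of $\mathcal X$ thus adds at most $2Le^L/\sqrt M$, which we absorb into $\omega$. If $\xi=0$, we may take $\omega=0$ on all inputs.

**Combining the estimates.** The triple $(\bar\theta,\bar h,\bar g)$ is a perturbed run of the actual network, with $\|m_j-w_j\|\le\omega+C/p$ and update error $\nu\le C/p$. It satisfies (4) with gain $1$ and $b_j=\omega+C/p$.

Lemma B.3 gives $\|w_j-v_j\|\le C(\omega+1/p)$ in every training and test sweep. Every honest velocity is therefore within $C(\omega+1/p)$ of its counterpart in (7). Consecutive counterparts differ by at most $C/p$, which proves the roughness bound. The placement is independent of the initialization, so Theorem 1 applies conditionally on this event. ∎

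### B.5 Proof of Theorem 3

Constants in this proof do not depend on $T$ or $\lambda$. On the constraint set, Assumption 1 holds with $L^2$ in place of $L$, and all exact velocities have norm at most $A$.

**The weights stay smooth under attack.** Each $m_j$ is a convex combination of projected reports, so $\|m_j\|\le A$. Consecutive delivered signals thus differ by at most $A/p$, and $\|\tilde g_s\|\le L+A$. It follows that the stage gradients $\tilde g_s\psi(\tilde h_{s-1})^\top$ of adjacent stages differ by at most $C/p$.

Projection is nonexpansive, so $d_t=\max_s\|W_s^t-W_{s-1}^t\|_F$ satisfies

$$
d_0=0,\qquad d_{t+1}\le(1-\eta\lambda)d_t+C\eta/p.
$$

Hence $d_t\le C/(\lambda p)$ for all $t$. In every exact pass at $W^t$, consecutive velocities differ by at most $C/(\lambda p)$. This is at most $\varepsilon\tau/8$ once $C_0$ is large enough.

**Gradient error.** Compare each protected pass with the exact pass at the same weights $W^t$. Projecting an honest report cannot increase its distance from the exact velocity. Lemma B.1 therefore gives (4) with $b_j=\tau q_j$.

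Lemma B.3(a) with $\Delta=0$ and Lemma B.2 now give the claim about outputs. Together with Jensen's inequality, they also bound the mean squared error of the batch gradient by $C\tau^2$.

The exact batch gradient is conditionally unbiased, with variance at most $C/n$. Let $\hat G$ be the gradient actually used, including weight decay, and put $e=\hat G-\nabla\mathcal L(W^t)$. Then

$$
\mathbb E\|e\|^2\le C/n+C\tau^2.\tag{8}
$$

**Smoothness.** An exact pass at $W'$ is a perturbed pass at $W$ with gain $1$ and slack at most $\frac Cp\sum_s\|W_s'-W_s\|_F\le C\|W'-W\|$. Stage gradients depend only on the signals. Lemma B.3(a) thus shows that $\nabla\mathcal L$ is Lipschitz on the constraint set, with a constant depending only on $L$. Choose $C_0\ge1$ to be at least this constant.

**Descent.** We finish as in [15]. Put $\hat P=(W^t-W^{t+1})/\eta$. The projection satisfies $\langle\hat G,\hat P\rangle\ge\|\hat P\|^2$. Since $\eta\le1/C_0$,

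$$
\mathcal L(W^{t+1})-\mathcal L(W^t)
\le-\frac\eta2\|\hat P\|^2+\eta\langle e,\hat P\rangle
\le-\frac\eta4\|\hat P\|^2+\eta\|e\|^2.
$$

Nonexpansiveness gives $\|P(W^t)-\hat P\|\le\|e\|$. Therefore

$$
\|P(W^t)\|^2\le\frac8\eta\big(\mathcal L(W^t)-\mathcal L(W^{t+1})\big)+10\|e\|^2.
$$

Average over $t$ and apply (8). ∎

### B.6 Proof of Theorem 4

Take $\phi(h;z)=\sin z$ and constant losses. The weights never move, and

$$
F(0)=\frac1p\sum_sf(\theta_s),\qquad f(\theta)=\frac1M\sum_k\sin z_k.
$$

Each malicious worker will choose substitute weights and then behave exactly as an honest owner of those weights would.

> **Lemma B.4 (Two Worlds).** Let $0<\gamma\le1/2$, and let $P_0,P_1$ be laws of a stage's weights at total variation distance at most $\gamma$. In world $b$, the true stage weights are i.i.d. with law $P_b$. There are attacks such that every protocol has expected error at least $|\mathbb E_{P_1}f-\mathbb E_{P_0}f|/16$ in one of the worlds.

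*Proof.* The measure $(1-\gamma)\max(P_0,P_1)$ has mass at most $(1-\gamma)(1+\gamma)\le1$. Choose a probability measure $Q$ that dominates it. In world $b$, malicious workers draw substitutes from $(Q-(1-\gamma)P_b)/\gamma$. In both worlds, the weights in use at interior stages are then i.i.d. with law $Q$.

Couple the worlds so that these weights and the protocol's coins coincide. Independently, couple each end stage maximally. The event $\Omega$ that both end stages agree has probability at least $(1-\gamma)^2\ge1/4$.

On $\Omega$ the protocol gives the same estimate in both worlds. The true outputs $F_0,F_1$ satisfy

$$
\big|\mathbb E[(F_1-F_0)\mathbf 1_\Omega]\big|
=\Pr(\Omega)\,\frac{p-2}p\,\big|\mathbb E_{P_1}f-\mathbb E_{P_0}f\big|
\ge\frac18\big|\mathbb E_{P_1}f-\mathbb E_{P_0}f\big|.
$$

By the triangle inequality, the two expected errors sum to at least this quantity. ∎

**Part (a), roughness.** Give all units of stage $s$ the same weight $a_s$. Under $P_0$ it is zero. Under $P_1$ it equals $r$ with probability $\gamma$ and is zero otherwise.

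Every realization has roughness at most $r$, and the means of $f$ differ by $\gamma\sin r\ge\gamma r/2$. Lemma B.4 and averaging give a fixed sequence $(a_s)$ with error at least $\gamma r/32$. For $r=1/p$, this is an instance of Theorem 2 with $\xi=0$.

**Part (a), stage size.** Set $a_s=0$ and draw the units independently from $\{\pm\pi/2\}$. Let $\sin z$ have mean $0$ in world $0$ and mean $\gamma/\sqrt M$ in world $1$. Then

$$
\chi^2(P_1\|P_0)=(1+\gamma^2/M)^M-1\le2\gamma^2.
$$

The total variation distance is at most $\frac12\sqrt{\chi^2}\le\gamma$, so Lemma B.4 gives error at least $\gamma/(16\sqrt M)$. The larger of this and $\gamma/(32p)$ is at least $\frac\gamma{64}(1/p+1/\sqrt M)$.

**Part (b).** Take $\xi=0$ and the two sequences $a_s=0$ and $a_s=\min\{s-1,p-s\}/p$, which agree at the end stages. A malicious worker uses the other world's value with probability $1/(2\gamma)$ and its true value otherwise.

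In both worlds, every interior stage independently displays each value with probability $1/2$. The estimate therefore has the same law in both. The true outputs differ by

$$
\frac1p\sum_s\sin\frac{\min\{s-1,p-s\}}p
\ge\frac1{2p^2}\cdot\frac{p(p-2)}4\ge\frac1{16}.
$$

One of the two expected errors is at least $1/32$. ∎
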